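# Mehrotra's Corrector Can Force Nearly $n^2$ Iterations in the Wide Neighborhood

Claude

*Autonomous unpublished manuscript*

## Abstract

Salahi, Peng and Terlaky showed that a safeguard on the centering parameter makes the feasible version of Mehrotra's predictor-corrector algorithm polynomial, with an $\mathcal O(n^2\log\frac{(x^0)^Ts^0}{\epsilon})$ iteration bound. This is worse by a factor $n$ than the bound for the long-step method that uses no corrector at all.

We prove that this loss is caused by the search direction, and that no other safeguard on the centering parameter or the step size removes it. For every $\tau\in(0,1)$ and all large $n$ we construct a linear optimization problem with $n$ variables, and a strictly feasible starting point whose complementarity products lie in $[1-\tau,1]$. From this point, every sequence of steps along Mehrotra's direction that stays in the wide neighborhood $\mathcal N_\infty^-(n^{-\tau/20})$ needs at least $n^{2-\tau}$ steps to halve the duality gap. The centering parameters in $[0,1]$ and the common primal-dual step sizes may be chosen arbitrarily. Hence the worst-case exponent of the safeguarded algorithm is exactly $2$, and it is optimal in this class of methods.

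**Keywords:** Linear Optimization, Interior Point Methods, Mehrotra-Type Algorithm, Predictor-Corrector Method, Iteration Complexity, Lower Bound.

**AMS Subject Classification:** 90C05, 90C51

## 1 Introduction

Interior point methods (IPMs) are usually implemented with the predictor-corrector direction of Mehrotra [6]. Yet the known complexity bounds for this direction are worse than those for the plain Newton direction that it is meant to improve. This paper determines whether the difference is real. We first recall the method.

Consider the linear optimization (LO) problem and its dual,

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $x\in R^n$ and $A$ has full row rank. At a strictly feasible point let $\mu_g=x^Ts/n$. The predictor solves

$$A\Delta x^{\rm a}=0,\qquad A^T\Delta y^{\rm a}+\Delta s^{\rm a}=0,\qquad s\Delta x^{\rm a}+x\Delta s^{\rm a}=-xs. \tag{1}$$

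For a centering parameter $\sigma$, Mehrotra's direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\sigma\mu_ge-xs-\Delta x^{\rm a}\Delta s^{\rm a}. \tag{2}$$

A *Mehrotra sequence* is a sequence of strictly feasible points in which each point is obtained from the previous one by adding $\alpha_k(\Delta x,\Delta y,\Delta s)$, for some $\sigma_k\in[0,1]$ and $\alpha_k\ge0$. No rule for choosing these numbers is assumed. Along such a sequence

$$\mu_g^{k+1}=(1-\alpha_k+\alpha_k\sigma_k)\,\mu_g^k. \tag{3}$$

The wide neighborhood $\mathcal N_\infty^-(\gamma)$ consists of the strictly feasible points with $x_is_i\ge\gamma\mu_g$ for all $i$.

Mehrotra's heuristic takes $\sigma=(1-\alpha_{\rm a})^3$, where $\alpha_{\rm a}$ is the largest feasible predictor step. Salahi, Peng and Terlaky [8] observed that this can give very short steps in $\mathcal N_\infty^-(\gamma)$. Their Algorithm 1 falls back on a fixed $\sigma$ when necessary. For fixed $\gamma\in(0,1/3)$ it generates a Mehrotra sequence in $\mathcal N_\infty^-(\gamma)$ from any point of that set, and reaches $x^Ts\le\epsilon$ in $\mathcal O(n^2\log\frac{(x^0)^Ts^0}{\epsilon})$ iterations [8, Theorem 3.5]. Other ways of choosing $\sigma$ were studied in [9, 10].

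Better bounds have been obtained by changing the direction. Algorithm 2 of [8] damps the term $\Delta x^{\rm a}\Delta s^{\rm a}$ when the predictor step is short, and has $n$ in place of $n^2$. The classical long-step method, which omits the term, has the same bound [13, Theorem 5.11]. Zhang and Zhang [14] analyzed a variant that scales the corrector by the square of the step size. These results leave open whether a change of direction is necessary.

On the negative side, Cartis [3] gave examples in which a Mehrotra-type method with prescribed centering parameters fails to converge for any step sizes. By [8], such a failure cannot occur for all centering rules. Lower bounds of order $n^{1/3}$ for long-step methods are due to Todd and Ye [11], and bounds of order nearly $\sqrt n$ for path-following methods come from redundant Klee–Minty cubes [4, 7]. The exponential bound of [1] concerns a doubly exponential reduction of the gap. The geometry of the central path alone cannot force more than $\mathcal O(\sqrt n)$ steps per halving of the gap, since short-step methods achieve that. We know of no published bound, superlinear in $n$, on the steps that a polynomial feasible IPM needs to halve the gap.

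We prove such a bound, and its exponent is best possible. For every $\tau\in(0,1)$ and all large $n$, there is a problem with a starting point satisfying $1-\tau\le x_i^0s_i^0\le1$ on which *every* Mehrotra sequence in $\mathcal N_\infty^-(n^{-\tau/20})$ needs $n^{2-\tau}$ steps to halve the gap (Theorem 5.3). This neighborhood contains $\mathcal N_\infty^-(\gamma)$ for each fixed $\gamma$ once $n$ is large. So Algorithm 1 of [8] has the best exponent that any choice of $\sigma_k$ and $\alpha_k$ can give there, and deleting the corrector speeds up the method on our instances by a factor of nearly $n$.

Several tools in the construction are known. Repeating constraints to give them weight is the device of [4]. The variables $(x\pm s)/2$ come from the modulus form of complementarity problems [2]. Our switch imitates a Mach–Zehnder interferometer, and Lemma 4.1 is a form of Richardson extrapolation.

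Section 2 explains the idea, and Section 3 describes LO problems as networks. Section 4 builds the two main components. Section 5 assembles them and proves the lower bound, and Section 6 discusses its scope. Two technical lemmas are in the Appendix.

**Conventions:** Products of vectors are componentwise, $e$ is the all-one vector, and $|\cdot|$ is the Euclidean norm. We write $[t]$ for the projection of $t$ onto $[0,1]$, and $\delta f$ for the change of $f$ in one step. The iteration index is dropped when possible. We fix $\tau\in(0,1)$ and put $j=\lceil6/\tau\rceil$. The size parameter $d$ is a multiple of $j$, and

$$T=2^{-d/j},\qquad \varepsilon_d=2^{-d^2/2}.$$

All lemmas in which $d$ or $T$ occurs are asserted for sufficiently large $d$. Constants $C$ and the symbols $\mathcal O(\cdot)$, $o(1)$ refer to $d\to\infty$ and are uniform over the sequences of steps considered.

## 2 Motivation

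This section is informal and is not used in the proofs. Write $\Delta x_i^{\rm a}/x_i=-\frac12+\rho_i$. Then $\Delta s_i^{\rm a}/s_i=-\frac12-\rho_i$, and the $i$th right-hand side in (2) is

$$\sigma\mu_g-\tfrac54x_is_i+x_is_i\rho_i^2,\qquad\text{where}\quad\sum_ix_is_i\rho_i^2=\tfrac14n\mu_g .$$

We think of $x_is_i\rho_i^2$ as heat delivered to the pair $i$. A single pair can receive heat at a rate of order $n\mu_g$, and this is the origin of the step size $n^{-2}$ in [8].

One bad pair does not give a bad problem. The heat increases $x_is_i$, which decreases $\rho_i$, and the obstruction fades. This resembles the deliberate reweighting of congested coordinates in [5], and it suggests that an amortized analysis might improve the bound of [8].

To prevent this, we pass the heat on to nearly $n$ fresh pairs, one after another, through a binary tree of switches that are operated by the heat itself. Each of these pairs makes one fixed coordinate oscillate once. If that coordinate oscillates $V$ times in $N$ straight steps, the second-order errors lower the logarithm of its complementarity product by about $V^2/N$. The neighborhood then forces $N$ to be about $V^2$.

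## 3 Networks of Complementary Pairs

A *weighted system* consists of $p$ *elements* $(x_i,s_i)$, positive integer *multiplicities* $m_i$, a positive starting point, and a $p$-dimensional subspace $\mathcal L\subset R^p\times R^p$ on which the form $x^Ts$ vanishes. Put $w_i=x_is_i$. A step with parameters $\alpha,\nu$ adds $\alpha\Delta$ to the current point, where $\Delta^{\rm a},\Delta\in\mathcal L$ solve

$$s_i\Delta x_i^{\rm a}+x_i\Delta s_i^{\rm a}=-w_i,\qquad s_i\Delta x_i+x_i\Delta s_i=m_i\nu-w_i-\Delta x_i^{\rm a}\Delta s_i^{\rm a}. \tag{4}$$

These systems are uniquely solvable. Indeed, a homogeneous solution has $\Delta x_i\Delta s_i\le0$ for all $i$ with sum zero, and hence vanishes.

**Lemma 3.1** *Given a weighted system and $n\ge2\sum m_i$, there is an LO problem with $n$ variables and a strictly feasible starting point with the following properties. Each starting product equals $1$ or some $w_i^0/m_i$. Each Mehrotra sequence from this point induces steps of the weighted system with the same $\alpha_k$ and with $\nu_k=\sigma_k\mu_g^k$. At each iterate, the numbers $w_i/m_i$ are among the complementarity products.*

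**Proof:** Replace element $i$ by $m_i$ copies of $(x_i,s_i)/\sqrt{m_i}$, and let $P=\sum m_i$. Let $\mathcal L'\subset R^{2P}$ be spanned by the copied vectors of $\mathcal L$ and by the vectors $(u,0)$ for which $u$ sums to zero on each group of copies. Then $\dim\mathcal L'=P$ and $x^Ts$ vanishes on $\mathcal L'$. With $\Pi(x,s)=(s,x)$, polarization gives $(\mathcal L')^\perp=\Pi\mathcal L'$.

Let $X^0$ be the copied starting point. Take $A$ with kernel $\mathcal L'$, and put $b=AX^0$, $c=\Pi X^0$, $y^0=0$. If the primal iterate is a copied point $X$ and the dual slack is $\Pi X$, then the copied solutions of (4) and their images under $\Pi$ solve (1) and (2). So this form persists.

Finally, append $n-2P$ variables with zero columns in $A$, cost $1$ and starting value $1$. They affect the other variables only through $\mu_g$. □

**Waves and signals.** A *wave* is an affine function $f$ on $(x^0,s^0)+\mathcal L$. Its *signal* at the current point is

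$$\xi(f)=\tfrac12f\big((x,s)+2\Delta^{\rm a}\big).$$

The signal is linear in $f$, and a constant $a$ has signal $a/2$. Since $\Delta x_i^{\rm a}=\xi(x_i)-x_i/2$, and likewise for $s_i$, equations (4) become

$$s_i\xi(x_i)+x_i\xi(s_i)=0,\qquad s_i\delta x_i+x_i\delta s_i=\alpha r_i,\qquad r_i=m_i\nu-\tfrac54w_i-\xi(x_i)\xi(s_i). \tag{5}$$

The *input* of an element is $u=(x-s)/2$, and its *output* is $v=(x+s)/2=\sqrt{u^2+w}$. With $\Gamma=u/v\in(-1,1)$, (5) gives

$$\begin{aligned}\xi(v)&=\Gamma\xi(u), & r&=m\nu-\tfrac54w+(1-\Gamma^2)\xi(u)^2,\\ \delta v&=\Gamma\delta u+\frac{\alpha r}{2v}, & \delta w&=\alpha r+(\delta v)^2-(\delta u)^2.\end{aligned} \tag{6}$$

These equations are unchanged if we divide all waves by $L$ and all multiplicities by $L^2$. We use this normalization freely.

**Networks.** A network has three kinds of components.

- A single element has the input and output just defined.
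- A *switch* consists of two elements $(x_\pm,s_\pm)$ of equal multiplicity and a parameter $\kappa>0$. Put $x=(x_++x_-)/\sqrt2$ and $\tilde x=(x_+-x_-)/\sqrt2$, and define $s,\tilde s$ likewise. The inputs are $u_c=(\kappa x-s/\kappa)/2$ and $\tilde u=(\tilde x-\tilde s)/2$. The outputs are $v_c=(\kappa x+s/\kappa)/2$ and $\tilde v=(\tilde x+\tilde s)/2$.
- A *mixer* has no variables. Its output vector is a fixed orthogonal matrix times its input vector.

Wires match all outputs bijectively with all inputs, and a wire may add a constant. No cycle may consist of mixers only. The vectors $u,v\in R^p$ of inputs and outputs of the elements and switches then satisfy $\delta u=Q\,\delta v$ with $Q$ orthogonal. Since $\delta x^T\delta s=|\delta v|^2-|\delta u|^2$, a network with a compatible positive starting point is a weighted system.

**Runs.** A *run* is a finite sequence of steps between positive points, beginning at the starting point, such that

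$$\alpha_k\ge0,\qquad 0\le\nu_k\le1,\qquad\sum\alpha_k\le T,$$

and $w_i\ge\sqrt T\,m_i$ for all $i$ at every point from which a step is taken. Deleting final steps, or shortening the last one, gives again a run. For a wave $f$ we define its energy, norm and variation by

$$\mathcal E(f)=\sum_k\alpha_k\xi^k(f)^2,\qquad \|f\|=\max_k|f^k|+\Big(\sum_k(\delta f^k)^2\Big)^{1/2}+\mathcal E(f)^{1/2},\qquad \operatorname{Var}f=|f^0|+\sum_k|\delta f^k|.$$

These are continuous and nondecreasing as the run is lengthened.

An element is *cold* in a run if $w^0\le m$ and $\mathcal E(u)\le m\sqrt T/2$. Lemma A.1 describes cold elements.

Our subnetworks have spare inputs and outputs. A spare input is an *inlet*. It starts at $0$, and it is *quiet* if its wave $z$ satisfies $\|z\|+\operatorname{Var}z\le\varepsilon_d$. A spare output, with its starting value subtracted, is an *outlet*. In the end each outlet is joined to an inlet through an *absorber* (Lemma A.2), which keeps the inlet quiet.

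## 4 The Source and the Cell

We first construct a wave that carries a large signal but hardly moves, whatever parameters the algorithm chooses.

**Lemma 4.1** *Fix an integer $K\ge1$. For $L\ge1$ there is a subnetwork, the source, with $K+1$ elements of multiplicity $\mathcal O(L^2/T)$ and $1-\tau/4\le w^0/m\le1$. It has $K+1$ inlets, $K$ outlets and an output $\zeta$ with $\zeta^0=0$. In every run with quiet inlets:*

1. *$\operatorname{Var}\zeta\le CLT^{K/2}$, and the outlets have norm $\mathcal O(L)$;*
2. *if $\sum\alpha_k=T$, then $\mathcal E(\zeta)>L^2$.*

**Proof:** Fix distinct rationals $\theta_0,\dots,\theta_K\in[0,\tau/20]$. Let $\ell_i$ be the Lagrange weights for which $\sum\ell_iq(\theta_i)=q(1)$ whenever $q$ is a polynomial of degree at most $K$. Choose $M\in[|\ell|^2L^2/T,\ 2|\ell|^2L^2/T]$ so that all $(1-\theta_i)M$ are integers.

Element $i$ has multiplicity $(1-\theta_i)M$, input $\sqrt{5\theta_iM}+z_i$ with $z_i$ an inlet, and starting output $\sqrt M$. Thus $w_i^0=(1-5\theta_i)M$. The outputs pass through a mixer with first row $\ell/|\ell|$, and starting values are subtracted. The first resulting wave is $\zeta$, and the others are outlets.

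Divide all waves by $\sqrt M$. If $z_i=0$, then $\xi(u_i)=u_i/2$, and (6) gives $\delta v_i=\alpha\varphi(v_i,\theta_i,\nu)$, where

$$\varphi(v,\theta,\nu)=\frac1{2v}\Big((1-\theta)\nu-w-\frac{w^2}{4v^2}\Big),\qquad w=v^2-5\theta .$$

The point of the construction is that $\varphi(1,1,\nu)=0$ for every $\nu$.

For complex $\theta$ define $v^0(\theta)=1$, $\varphi_k(\theta)=\varphi(v^k(\theta),\theta,\nu_k)$ and $v^{k+1}(\theta)=v^k(\theta)+\alpha_k\varphi_k(\theta)$. If $R\ge2$, $|\theta|\le R$ and $|v-1|\le1/2$, then $|\varphi|\le CR^2$. Take $R$ to be a sufficiently small constant times $T^{-1/2}$. By induction $|v^k(\theta)-1|\le1/2$ on the disc $|\theta|\le R$. So each $\varphi_k$ is holomorphic there, is bounded by $CR^2$, and satisfies $\varphi_k(1)=0$.

By Cauchy's estimates, $\varphi_k$ differs on the unit disc from its Taylor polynomial of degree $K$ by at most $CR^{1-K}$. Hence $|\sum_i\ell_i\varphi_k(\theta_i)|\le CR^{1-K}$, and

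$$\operatorname{Var}\Big(\sum_i\ell_iv(\theta_i)-1\Big)\le CT^{(K+1)/2}.$$

Also $\operatorname{Var}(v(\theta_i)-1)\le CT$.

With quiet inlets, and as long as $|v_i-1|\le1/2$, (6) shows that the actual outputs obey the same recursion up to errors of total size $C\varepsilon_d/\sqrt M$. Gronwall's inequality gives $\operatorname{Var}(v_i-v(\theta_i))\le C\varepsilon_d/\sqrt M$, so the condition on $v_i$ persists. Since $\sqrt{MT}=\mathcal O(L)$ and $\varepsilon_d\le T^{K/2}$, the bound on $\operatorname{Var}\zeta$ follows.

Up to terms coming from the inlet signals, $\xi(v_i)=u_i\xi(u_i)/v_i=\frac52\theta_i+\mathcal O(T)$. In the original scale, therefore,

$$\xi(\zeta)=\frac{\sqrt M}{|\ell|}\Big(\tfrac52\sum_i\ell_i\theta_i-\tfrac12+\mathcal O(T)\Big)=\frac{\sqrt M}{|\ell|}\big(2+\mathcal O(T)\big),$$

up to a term of energy $\mathcal O(\varepsilon_d^2)$. This proves the second claim. The outlets have variation $\mathcal O(\sqrt M\,T)$ and energy $\mathcal O(MT)$, so their norms are $\mathcal O(L)$. □

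The next subnetwork sends the first half of the incoming energy to one output and the second half to another, with little loss.

**Lemma 4.2** *Fix $\eta\in(0,1/2)$. There are constants $C_1\ge1$, $\rho>0$ and $h_1\in(0,1/8]$, depending only on $\eta$, with the following property. For $L\ge d^2$ there is a subnetwork, the cell of scale $L$, with $\mathcal O(1)$ elements, inlets and outlets. Its elements have multiplicity $\mathcal O(L^2)$ and $1-o(1)\le w^0/m\le1$. It has an input $\zeta$ and outputs $\zeta_0,\zeta_1$, all starting at $0$, and a further output $g$, the flag.*

*Consider a run with quiet inlets, $\operatorname{Var}\zeta\le2^{-d}L$ and $\mathcal E(\zeta)\le L^2$. At each iterate let $HL^2$ and $H_iL^2/2$ be the energies of $\zeta$ and $\zeta_i$ accumulated so far. Then:*

1. *$\delta H\le h_1$ at every step;*
2. *$H_i\le1$ and $\big|H_i-[2H-i]\big|\le2\eta^2$ for $i=0,1$;*
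3. *$\operatorname{Var}\zeta_i\le C_1(\operatorname{Var}\zeta+\varepsilon_d)$;*
4. *$g\le\rho L$ if $|H-\frac12|\le h_1$, and $g\ge3\rho L$ if $|H-\frac12|\ge\frac14$;*
5. *the flag and the outlets have norm $\mathcal O(L)$, and $|\xi^k(g)|\le CL+\chi_k$ with $\sum\alpha_k\chi_k^2\le C4^{-d}L^2$.*

**Proof:** In the original scale, each element below has multiplicity $\lceil w^0\rceil$. We normalize to $L=1$. The positive parameters $\kappa,w_*,h$ will be chosen in this order, depending only on $\eta$.

*Construction.* Put $\lambda=\sqrt{(1-\eta^2)/2}$. A mixer with first column $(\eta,\lambda,\lambda)$ turns $\zeta$ and two inlets into waves $u_1,\tilde u,f$. The wave $u_1$ feeds an element with starting output $v_1=\eta$. Another inlet $u_2$ feeds an element with starting output $v_2=\eta\sqrt{3/2}$. A mixer forms

$$u_c=(v_1-v_2)/\sqrt2,\qquad D=(v_1+v_2)/\sqrt2 .$$

The waves $u_c$ and $\tilde u$ feed a switch with parameter $\kappa$, which starts with $\tilde x=\tilde s=0$ and $xs=w_*$. Its output $v_c$ gives an outlet, and a mixer forms

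$$\zeta_0=(f-\tilde v)/\sqrt2,\qquad\zeta_1=(f+\tilde v)/\sqrt2 .$$

None of these wires, except the outlet, adds a constant. We call the four elements introduced so far the *core*.

Choose $D_1,\dots,D_J\in[0,1]$, with $D_1=\eta\sqrt3$, so that every point of $[0,1]$ is within $h$ of one of them. A mixer with first column $e/\sqrt J$ acts on $D$ and $J-1$ inlets. Its $l$th output, minus $D_l/\sqrt J$, feeds an element with $w^0=h^2/J$, called a *brake*. The output of the first brake is $g$, and the other brakes give outlets.

*Step 1: the equations of the core.* Let $U=(u_1,u_2,\tilde u)$ and $Y=(v_1,v_2,v_c,\tilde v)$. The eight variables of the core are linear functions of $(Y,U)$.

Given $\delta U$, the four equations $s_i\delta x_i+x_i\delta s_i=\alpha r_i$ determine $\delta Y$ uniquely. To see this, consider the homogeneous case. There $\delta v_1=\delta v_2=0$, so $\delta u_c=0$. Then $(\delta v_c)^2+(\delta\tilde v)^2=\sum_\pm\delta x_\pm\delta s_\pm\le0$, so $\delta Y=0$. By (5) we may therefore write

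$$\xi(Y)=F\,\xi(U),\qquad \delta Y=F\,\delta U+\alpha\,G(\xi(U))+\alpha B. \tag{7}$$

Here $F$ is a matrix, $G$ is a vector of quadratic forms, and $B$ is affine in the bounded numbers $m_i\nu$. All three depend smoothly on $(Y,U)$ wherever the eight variables are positive.

Call a state *symmetric* if $U=0$ and $\tilde v=0$. At such a state (6) gives $\xi(v_1)=\xi(v_2)=0$, so $\xi(u_c)=0$. Adding and subtracting the first equations in (5) for the two elements of the switch, we get

$$\xi(x)=\xi(s)=0,\qquad \xi(\tilde v)=\tilde\Gamma\,\xi(\tilde u),\qquad\text{where}\quad\tilde\Gamma=\frac{x-s}{x+s}.$$

It follows that $r_+=r_-$ and $-\sum_\pm\xi(x_\pm)\xi(s_\pm)=(1-\tilde\Gamma^2)\xi(\tilde u)^2$. Subtracting the second equations in (5) gives $\delta\tilde v=\tilde\Gamma\delta\tilde u$. Thus

$$\text{the }\tilde v\text{-components of }G\text{ and }B\text{ vanish at symmetric states.} \tag{8}$$

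*Step 2: the limiting equation.* Let $U_*=(\eta,0,\lambda)$, and let $\Phi(Y)$ be $G(U_*)$ evaluated at the state $(Y,0)$. Let $Y^*(H)$ solve $dY/dH=\Phi(Y)$ from the starting state. By Step 1, this solution has $\tilde v=0$, $v_1=\eta\sqrt{1+H}$, constant $v_2$, and

$$\kappa x-\frac s\kappa=2c(H),\qquad\frac{d(xs)}{dH}=\lambda^2(1-\tilde\Gamma^2),\qquad c(H)=\frac\eta{\sqrt2}\Big(\sqrt{1+H}-\sqrt{3/2}\Big).$$

If $w_*\le1/2$, the solution exists on $[0,1]$ and has $w_*\le xs\le1$.

For $H>1/2$ we have $x\ge2c/\kappa$, and so $s/x\le\kappa^2/(4c^2)$.

For $H<1/2$ we have $s\ge2\kappa|c|$, and the derivative of $\log(xs)$ is $4\lambda^2/(x+s)^2\le1/(2\kappa^2c^2)$. Since $|c|$ decreases on $[0,1/2]$,

$$\frac xs\le\frac{w_*}{4\kappa^2c(H)^2}\exp\Big(\frac1{4\kappa^2c(H)^2}\Big).$$

By taking first $\kappa$ and then $w_*$ small, we can thus make $\tilde\Gamma$ as close as we wish to the sign of $H-1/2$, outside any prescribed neighborhood of $1/2$. We fix them so that, for $H\in[0,1]$ and $i=0,1$,

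$$\Big|\int_0^H\lambda^2\big(1-(-1)^i\tilde\Gamma\big)^2-(1-\eta^2)[2H-i]\Big|\le\frac{\eta^2}2. \tag{9}$$

*Step 3: every run follows this solution.* Fix $r_0>0$ so that all states within distance $2r_0$ of the curve $(Y^*(H),0)$ are positive and have $D\in[0,1]$. In this step the constants $C,C_0$ are independent of $h$, while $\mathcal O(\cdot)$ and $o(1)$ may depend on it.

We have $\operatorname{Var}U=\mathcal O(2^{-d})$, and $\xi(U)=U_*\xi(\zeta)$ up to a term of energy $\mathcal O(\varepsilon_d^2)$. Suppose that $|Y-Y^*(H)|\le r_0$ at the iterates $0,\dots,k$. Since $\delta H=\alpha\xi(\zeta)^2$, (7) gives for the steps taken from these iterates

$$\delta Y=\Phi(Y)\,\delta H+E,\qquad\sum|E|=o(1). \tag{10}$$

The first two components of $\Phi$ are $\eta^2/(2v_1)$ and $0$. Hence $\delta D\ge\delta H/C-o(1)$.

Next,

$$\xi(D)=\frac1{\sqrt2}\Big(\frac{u_1\xi(u_1)}{v_1}+\frac{u_2\xi(u_2)}{v_2}\Big)$$

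has energy $\mathcal O(4^{-d})$. So the input of each brake has energy $\mathcal O(T)=o(\sqrt T)$, and the brakes are cold during these steps. By Lemma A.1(1), the output $v$ of brake $l$ satisfies

$$|D-D_l|-o(1)\le\sqrt J\,v\le|D-D_l|+2h. \tag{11}$$

At each step apply Lemma A.1(2) to a brake with $|D-D_l|\le h$. This gives $|\delta D|\le6h+o(1)$, and therefore $\delta H\le C_0h$.

Thus (10) is Euler's method with mesh at most $C_0h$ and total perturbation $o(1)$. Gronwall's inequality yields

$$|Y-Y^*(H)|\le Ch+o(1) \tag{12}$$

at the iterates $0,\dots,k+1$. For small $h$ this is less than $r_0$, so (11) and (12) hold throughout by induction. Claim 1 holds with $h_1=C_0h\le1/8$.

*Step 4: the remaining claims.* By (7), (12) and Step 1,

$$\xi(\zeta_i)=\frac{\lambda}{\sqrt2}\big(1-(-1)^i\tilde\Gamma(H)\big)\xi(\zeta),$$

up to a term bounded by $(Ch+o(1))|\xi(\zeta)|$ and a term of energy $\mathcal O(\varepsilon_d^2)$. So $H_i$ differs from the integral in (9) by at most $Ch+o(1)$. For small $h$ we obtain $|H_i-(1-\eta^2)[2H-i]|\le\eta^2$, which implies claim 2.

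By (7), (8) and smoothness,

$$|\delta\tilde v|\le C|\delta U|+C\alpha\big(1+|\xi(U)|^2\big)\big(|U|+|\tilde v|\big).$$

The sum of $\alpha(1+|\xi(U)|^2)$ is bounded, and $\tilde v^0=0$. Gronwall's inequality gives $\operatorname{Var}\tilde v\le C\operatorname{Var}U$, which implies claim 3.

Along $Y^*$ the wave $D$ is a smooth, strictly increasing function $D^*(H)$, with $D^*(1/2)=D_1$. Let $4c_*$ be the minimum of $|D^*(H)-D_1|$ over $|H-\frac12|\ge\frac14$. By (11) and (12), $\sqrt Jg$ differs from $|D^*(H)-D_1|$ by at most $Ch+o(1)$. For small $h$, claim 4 follows with $\rho=c_*/\sqrt J$.

Finally, (7) and (10) bound the energy and the variation of $Y$. Lemma A.1(3) and $|\xi(v)|\le|\xi(u)|$ then bound the norms of the brake outputs. The signal entering a brake is a constant plus a term of energy $\mathcal O(4^{-d})$. This proves claim 5. □

## 5 The Iteration Lower Bound

Fix $\eta$ by $2\eta^2=4^{-j}/20$, and take $C_1,\rho,h_1$ from Lemma 4.2. Then fix $K$ so large that

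$$2\sqrt2\,C_1\,2^{-K/(2j)}\le\tfrac14. \tag{13}$$

Consider the binary tree whose nodes are the words $\omega$ of length $|\omega|\le d$. Put $L_\omega=2^{(d-|\omega|)/2}d^2$ and $L=L_\emptyset$. Split the word of a leaf into $d/j$ blocks of length $j$, and call the leaf *good* if every block contains both digits. The number of good leaves is

$$V=(2^j-2)^{d/j}\ge2^{d(1-1/j)}.$$

The network has four parts.

**Cells.** Node $\omega$ carries a cell of scale $L_\omega$, with input $\zeta_\omega$ and normalized energy $H_\omega$. A source with parameters $K,L$ supplies $\zeta_\emptyset$. The two main outputs of cell $\omega$ feed its children $\omega0$ and $\omega1$. At the leaves they are outlets. All flags other than those of good leaves also give outlets.

**Gates.** The flags of the good leaves are passed up the tree. Where two waves $f,f'$ meet, a mixer forms $(f\pm f')/\sqrt2$. The difference feeds an element with $m=w^0=1$ and output $v$. A second mixer forms

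$$\frac{f+f'}2\mp\frac v{\sqrt2}=\frac{f+f'}2\mp\sqrt{\frac{(f-f')^2}4+\frac w2}. \tag{14}$$

The smaller wave is passed upward, and the larger one gives an outlet.

**Watcher.** The wave that reaches the root, minus $2\rho d^2$, feeds one more element with $m=w^0=1$, the *watcher*. Its output gives an outlet.

**Absorbers.** Each outlet at node $\omega$ feeds an absorber of capacity $dL_\omega$ from Lemma A.2. The outlets of the source and the watcher count as belonging to the root. Every component has as many inputs as outputs, so there are as many inlets as outlets. We wire the absorber outputs to the inlets in any order.

Without the absorbers the network is acyclic. Setting the inlets to zero therefore determines a positive starting point with the prescribed products. All outlets start at zero, so this point is compatible with the absorbers.

**Lemma 5.1** *In every run with at most $4^d$ steps and $\mathcal E(\zeta_\emptyset)\le L^2$, all inlets are quiet, all cells satisfy the hypotheses of Lemma 4.2, and the gate elements and the watcher are cold.*

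**Proof:** Assume first that the inlets are quiet. We use Lemma 4.1 and apply Lemma 4.2 down the tree. Claim 2 gives $\mathcal E(\zeta_\omega)\le L_\omega^2$. Claim 3 and (13) give

$$\operatorname{Var}\zeta_\omega\le(2C_1)^{|\omega|}CLT^{K/2}\le C4^{-d}L_\omega\le2^{-d}L_\omega .$$

So the hypotheses pass from each cell to its children.

Let $\Xi_k$ be the largest absolute signal of a good leaf's flag at step $k$. By claim 5,

$$\sum\alpha_k\Xi_k^2=\mathcal O(d^4T+2^d4^{-d}d^4)=o(\sqrt T).$$

By (6), the signals of the two waves in (14) are the convex combinations

$$\tfrac12(1\mp\Gamma)\xi(f)+\tfrac12(1\pm\Gamma)\xi(f').$$

Hence every wave passed up the tree has signal at most $\Xi_k$ in absolute value. It follows that the gate elements and the watcher are cold.

By Lemma A.1(1), the waves in (14) are within $2$ of $\min(f,f')$ and $\max(f,f')$. So all these waves are $\mathcal O(d^2)$ in absolute value. By Lemma A.1(3), a gate increases the total sum of squared increments of its two waves by at most $1$. At node $\omega$ this sum is therefore $\mathcal O(2^{d-|\omega|}d^4)=\mathcal O(L_\omega^2)$. The same estimates apply to the watcher.

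Thus every outlet at node $\omega$ has norm $\mathcal O(L_\omega)$, which is below the capacity $dL_\omega$. Lemma A.2 and the Cauchy–Schwarz inequality give, for every inlet $z$,

$$\|z\|+\operatorname{Var}z\le(1+2^d)\|z\|\le(1+2^d)\,3dL\,2^{-d^2}\le\varepsilon_d/2.$$

Now lengthen the run continuously from the empty run. The maximum of $\|z\|+\operatorname{Var}z$ over the inlets starts at $0$ and is continuous. We have shown that it never lies in $(\varepsilon_d/2,\varepsilon_d]$. So the inlets are always quiet. □

**Lemma 5.2** *A run with $\mathcal E(\zeta_\emptyset)=L^2$ has at least $V^2/(16(d+8))$ steps.*

**Proof:** Let $N$ be the number of steps. Since $V\le2^d$, we may assume $N\le4^d$, so that Lemma 5.1 applies. Put $\theta=2\eta^2=4^{-j}/20$. At every iterate

$$\big|H_{\omega i}-[2H_\omega-i]\big|\le\theta. \tag{15}$$

The word of a good leaf has at most $2j-2$ consecutive equal digits.

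*Every good leaf ends with $H\ge1/2$.* Follow the final deficit $1-H_\omega$ along the path to the leaf. It is $0$ at the root. By (15), a digit $0$ turns any deficit at most $1/2$ into one at most $\theta$. A digit $1$ turns a deficit $t$ into one at most $2t+\theta$. So the deficit never exceeds $2^{2j-1}\theta<1/2$.

*At any iterate, at most one good leaf has $H\in[1/8,7/8]$.* Given such a leaf, let $X$ equal its value of $H$, and define $X_\omega=(i+X_{\omega i})/2$ backward along its path. The bound on consecutive equal digits gives

$$4^{-j}/8\le X_\omega\le1-4^{-j}/8,\qquad\text{where}\quad4^{-j}/8>2\theta.$$

Suppose $|H_{\omega i}-X_{\omega i}|\le\theta$. Then $\theta<H_{\omega i}<1-\theta$, so (15) forces $0<2H_\omega-i<1$. It also gives $|H_\omega-X_\omega|\le\theta$. By induction, $0<2H_\omega-i<1$ along the whole path. Hence the numbers $H_\omega$ determine every digit of the leaf.

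*The watcher oscillates $V$ times.* The increments of $H$ are at most $h_1\le1/8$. So each good leaf has an iterate with $H\in[1/8,1/4]$, and a later one with $H\in[1/2,1/2+h_1]$. By the uniqueness just proved, the resulting intervals of iterations are disjoint for different leaves.

At the first of the two iterates, all good flags are at least $3\rho d^2$. At the second, one of them is at most $\rho d^2$. The wave reaching the root lies between the smallest good flag minus $2d$ and the smallest good flag. So the watcher's input $u$ is at least $\rho d^2-2d\ge1$ at the first iterate, and is negative at the second. Consequently $\sum|\delta[u]|\ge V$.

The watcher's output satisfies $v\le|u|+2$. We claim that $|\delta[u]|\le4|\delta u|/v$ at every step. If $|u|\le2$, this holds because $v\le4$. If $|u|>2$ and $[u]$ changes, then $|\delta u|\ge|u|-1\ge v/4$, while $|\delta[u]|\le1$.

By the Cauchy–Schwarz inequality and Lemma A.1(4),

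$$V^2\le16N\sum\Big(\frac{\delta u}v\Big)^2\le16N(d+8).\qquad\square$$

We can now prove the main result.

**Theorem 5.3** *Let $\tau\in(0,1)$. For every sufficiently large $n$ there are an LO problem with $n$ variables and a strictly feasible point with*

$$1-\tau\le x_i^0s_i^0\le1,\qquad i=1,\dots,n,$$

*such that the following holds. If a Mehrotra sequence starts at this point, stays in $\mathcal N_\infty^-(n^{-\tau/20})$, and satisfies $(x^N)^Ts^N\le\frac12(x^0)^Ts^0$, then*

$$N\ge n^{2-\tau}.$$

**Proof:** We first count multiplicities. Node $\omega$, together with its absorbers, contributes $\mathcal O(d^4L_\omega^2)$. Moreover $\sum_\omega L_\omega^2=(d+1)2^dd^4$, and the source contributes $\mathcal O(2^dd^4/T)$. Hence $2\sum m_i\le2^{d(1+2/j)}$ for large $d$.

Given $n$, let $d$ be the largest multiple of $j$ with $2^{d(1+2/j)}\le n$. Then

$$2^d=\Theta\big(n^{j/(j+2)}\big),\qquad T=\Theta\big(n^{-1/(j+2)}\big).$$

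Apply Lemma 3.1 to the network. All starting products lie in $[1-\tau/4,1]$.

Consider a Mehrotra sequence as in the statement. By (3), $\mu_g$ is nonincreasing, so $0\le\nu_k\le1$. As long as the step sizes sum to at most $T$, (3) also gives $\mu_g\ge(1-T)\mu_g^0>1/2\ge\mu_g^0/2$. In particular, $\sum_{k<N}\alpha_k>T$.

Cut the sequence where the step sizes sum to exactly $T$, shortening the last step if necessary. Since $j+2\le9/\tau$, we have $\sqrt T=\mathcal O(n^{-\tau/18})$. So at each point from which a step is taken,

$$w_i/m_i\ge\tfrac12n^{-\tau/20}\ge\sqrt T .$$

We have therefore obtained a run with at most $N$ steps.

If $N\le4^d$, this run has $\mathcal E(\zeta_\emptyset)>L^2$. Otherwise Lemma 5.1 would make the inlets quiet, contradicting claim 2 of Lemma 4.1. So we can shorten the run until $\mathcal E(\zeta_\emptyset)=L^2$ and apply Lemma 5.2. If $N>4^d$, then $N>V^2$. In both cases

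$$N\ge\frac{V^2}{16(d+8)}=\Omega\Big(\frac{n^{2-6/(j+2)}}{\log n}\Big).$$

Since $6/(j+2)<\tau$, the theorem follows. □

**Corollary 5.4** *Fix $\gamma\in(0,1/3)$ and the safeguard parameter of Algorithm 1 of [8]. Over problems with $n$ variables and starting points in $\mathcal N_\infty^-(\gamma)$, the worst-case number of iterations that this algorithm needs to halve the duality gap is $n^{2-o(1)}$ from below and $\mathcal O(n^2)$ from above. No method generating Mehrotra sequences in $\mathcal N_\infty^-(\gamma)$ from all such points has an iteration bound $\mathcal O\big(n^p\log\frac{(x^0)^Ts^0}\epsilon\big)$ with $p<2$.*

**Proof:** The upper bound is [8, Theorem 3.5]. For $\tau\le2/3$ and large $n$, the starting point of Theorem 5.3 lies in $\mathcal N_\infty^-(\gamma)\subset\mathcal N_\infty^-(n^{-\tau/20})$. Apply the theorem with $\tau$ arbitrarily small. □

## 6 Final Remarks

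In the wide neighborhood, the best exponent attainable with Mehrotra's direction is $2$. The modification of the corrector in Algorithm 2 of [8], or some other change of direction, is therefore necessary for a better worst-case bound. Better centering heuristics and line searches cannot replace it, even with full knowledge of the problem.

The result concerns exact arithmetic with real data, a common primal-dual step size, and iterates confined to a neighborhood. The constants in the construction are very large, and we make no claim about problems of practical size. The factor $n^{o(1)}$ between the two bounds remains open, as does the sharp dependence on $\epsilon$.

Our starting point is arbitrarily close to the central path in the relative infinity norm, but it is not on the path. The source uses this freedom, because at an exactly central point the centering and predictor directions are parallel. It would be interesting to know whether the exponent remains $2$ for exactly central starts, such as those of the self-dual embedding [12].

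## A Appendix

The two lemmas below use only the definitions of Section 3.

**Lemma A.1** *An element that is cold in a run satisfies:*

1. *$w\le3w^0$ at every iterate;*
2. *$|\delta u|\le2v$ at every step;*
3. *$\sum(\delta v)^2\le\sum(\delta u)^2+w^0$;*
4. *$\sum(\delta u/v)^2\le8+\log(1/\sqrt T)\le d+8$.*

**Proof:** Put $t=\delta u/v$, $q=\alpha r/w$ and $\theta=s/(2v)\in(0,1)$. Since $w\ge m\sqrt T$ at the start of each step, (6) gives

$$\sum|q|\le\sqrt T+\tfrac54T+\tfrac12\le1.$$

From (6) we also get

$$\delta x/x=t+\theta q,\qquad\delta s/s=-t+(1-\theta)q .$$

The new point is positive, so $|t|\le2$. This is claim 2.

The two relative changes sum to $q$. Hence the new product $w^+$ satisfies $w^+/w\le(1+q/2)^2\le\exp(q)$, which gives claim 1. Likewise $(\delta v)^2-(\delta u)^2=\delta x\,\delta s\le wq^2/4$, which gives claim 3.

Finally,

$$w^+/w=1+q-t^2+(1-2\theta)tq+\theta(1-\theta)q^2\le1-t^2+4|q| .$$

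Take logarithms and sum over all steps but the last. Before the last step $w\ge m\sqrt T\ge w^0\sqrt T$, so these steps contribute at most $4+\log(1/\sqrt T)$ to $\sum t^2$. The last step contributes at most $4$. □

**Lemma A.2** *For $B\ge1$ there is a subnetwork, the absorber of capacity $B$, with one input $f$ and one output $z$, both starting at $0$. It has $2d^2$ elements, each with $w^0=m=\mathcal O(B^2)$. In every run with $\|f\|\le B$, we have $\|z\|\le3B\,2^{-d^2}$.*

**Proof:** Let $\theta\in(0,1)$ be a small absolute constant, and assume $T\le\theta^4$. The constants $C$ below are independent of $\theta$.

A *stage* is an element with $m=w^0=M=\lceil B/\theta\rceil^2$ and $u^0=0$, whose output is passed on as $u'=v-\sqrt M$. Normalize to $M=1$. We show that any two stages satisfy

$$\|u\|,\|\bar u\|\le\theta\quad\Longrightarrow\quad\|u'\|,\|\bar u'\|\le\theta/2\quad\text{and}\quad\|u'-\bar u'\|\le\tfrac12\|u-\bar u\|. \tag{16}$$

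As long as $1/2\le w\le2$, we have $|\Gamma|\le2\theta$. Then (6) bounds each of

$$\sum\alpha|r|,\qquad\Big(\sum(\delta v)^2\Big)^{1/2},\qquad\sum|\delta w|$$

by $C\theta^2$. By induction, $|w-1|\le C\theta^2$ throughout, and so $|v-1|\le C\theta^2$. Since $\xi(u')=\Gamma\xi(u)-1/2$, we obtain $\|u'\|\le C\theta^2$.

For two stages put $E=\|u-\bar u\|$ and $W=\max|w-\bar w|$. Then

$$|v-\bar v|\le C(\theta E+W),\qquad|\Gamma-\bar\Gamma|\le C(E+W).$$

Subtract the equations (6) for the two stages and use the Cauchy–Schwarz inequality. This bounds, in turn, each of

$$\sum\alpha|r-\bar r|,\qquad\Big(\sum(\delta v-\delta\bar v)^2\Big)^{1/2},\qquad\sum|\delta w-\delta\bar w|,\qquad\mathcal E(u'-\bar u')^{1/2}$$

by $C\theta(E+W)$. The third bound gives $W\le C\theta E$ for small $\theta$. Hence $\|u'-\bar u'\|\le C\theta E$, and (16) follows.

Now take two chains of $d^2$ stages each, with inputs $f,\bar f$ and outputs $f',\bar f'$. A mixer forms

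$$\bar f=(f'+\bar f')/\sqrt2,\qquad z=(f'-\bar f')/\sqrt2 .$$

Thus the second chain is fed internally. After normalization $\|f\|\le\theta$, so $\|f'\|\le\theta/2$. If $\|\bar f\|\le\theta$, then (16) improves this to $\|\bar f\|\le\theta/\sqrt2$. By continuity in the length of the run, $\|\bar f\|\le\theta$ always holds.

Applying (16) along the two chains gives $\|z\|\le\sqrt2\,\theta\,2^{-d^2}$. Multiplying by $\sqrt M\le2B/\theta$ completes the proof. □
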